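# ON THE UNIVERSALITY OF THE LIMIT POINTS OF CENTRAL PATHS IN SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear optimization, objectives with the same optimal set on a given feasible set have central paths with the same limit, the analytic center. In semidefinite optimization the limit need not be the analytic center [M. Halická, E. de Klerk, and C. Roos, *SIAM J. Optim.*, 12 (2002), pp. 1090–1099]. In this paper we fix a bounded feasible set with a positive definite point, and ask which limits occur as the objective ranges over all those with a given optimal face. These limits form a semialgebraic set that contains the analytic center and stays away from the relative boundary of the face. We show that every such set occurs, for a suitable feasible set of sufficiently large matrices. Moreover, every bounded semialgebraic set is, up to an affine embedding, the set of all limits other than analytic centers on some feasible set. Deciding whether a feasible set with rational data has such a limit is $\exists\mathbb R$-hard. For rational objectives the question is computably equivalent to Hilbert's tenth problem over $\mathbb Q$.

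**Key words.** semidefinite optimization, central path, analytic center, strict complementarity, semialgebraic set, universality

**AMS subject classifications.** 90C51, 90C22, 14P10

## 1. Introduction.

In linear optimization (LO) the central path ends at the analytic center of the optimal set (see, e.g., [1]). The central paths of a polytope therefore have only finitely many end points, one for each face. Goldfarb and Scheinberg [6] stated the analytic center property for semidefinite optimization (SDO) as well, but Halická, de Klerk, and Roos [7] found a $4\times4$ counterexample. They asked for a geometric description of the limit, and for classes of problems in which the property survives.

Subsequent work describes the limit for one problem at a time. It is the analytic center of a certain subset of the optimal set [8], and it solves an auxiliary convex problem [17]. If the degenerate blocks of the path are $O(\sqrt\mu)$, it solves a log-barrier problem [5]. Algebraic properties of the path near its limit are studied in [2], [12]. The underlying degeneracy, failure of strict complementarity, has been put in a normal form in [13], and its dependence on the objective is analyzed for the elliptope in [4].

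In this paper we keep the feasible set fixed and vary the objective: *what does the set of all end points in a given face look like?* This question does not seem to have been considered. For the feasible set and the face of the counterexample in [7], the answer turns out to be a pair of points. We will show that, apart from three simple necessary conditions, the answer can be any set at all.

This is a universality theorem in the spirit of Mnëv [11]. A different result of this kind for SDO, on the dimensions of faces, is given in [15]. Our construction generalizes the block structure of the counterexample in [7], and we compute its limits with a rescaling by powers of $\mu^{1/4}$ of the type used in [5].

### 1.1. Central paths on a fixed feasible set.

We write $S^n$ for the real symmetric $n\times n$ matrices, with inner product $M\bullet N=\operatorname{tr}(MN)$ and norm $\|M\|$. Consider a feasible set

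$$\mathcal P=\{X\in S^n:\ A_i\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0\},$$

with linearly independent $A_i$. We call $\mathcal P$ *regular* if it is bounded and contains a positive definite matrix. Each $C\in S^n$ gives a pair of problems

$$\text{(P)}\quad \min\{C\bullet X: X\in\mathcal P\},\qquad\quad \text{(D)}\quad \max\Big\{b^Ty:\ \sum_i y_iA_i+S=C,\ S\succeq0\Big\}.$$

If $\mathcal P$ is regular, both are strictly feasible for every $C$. We denote the optimal set of (P) by $\mathcal P_C^*$. The (primal) *central path* is

$$X_C(\mu)=\arg\min\Big\{\frac{C\bullet X}{\mu}-\ln\det X:\ X\in\mathcal P,\ X\succ0\Big\},\qquad \mu>0. \tag{1}$$

Let $\mathcal F$ be a nonempty face of $\mathcal P$. The matrices in its relative interior $\operatorname{ri}\mathcal F$ are those of maximal rank in $\mathcal F$. They have a common range, and $\mathcal F$ consists of all feasible matrices whose range lies in this subspace [14]. The *analytic center* of $\mathcal F$ is the unique maximizer over $\operatorname{ri}\mathcal F$ of the product of the nonzero eigenvalues. An optimal pair $(X,S)$ is *strictly complementary* if $\operatorname{rank}X+\operatorname{rank}S=n$.

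We will use two known facts, both for regular $\mathcal P$.

LEMMA 1.1 (see [7, Theorem A.3]). *For every $C$, the limit $X_C^*=\lim_{\mu\downarrow0}X_C(\mu)$ exists and lies in $\mathcal P^*_C$.*

LEMMA 1.2 (see [10]). *If a strictly complementary pair exists, then $X^*_C$ is the analytic center of $\mathcal P^*_C$.*

### 1.2. The limit set of a face.

We define the *limit set* of a face $\mathcal F$ of $\mathcal P$ by

$$\Lambda(\mathcal P,\mathcal F)=\{X_C^*:\ C\in S^n,\ \mathcal P^*_C=\mathcal F\}.$$

An objective $C$ is *exceptional* if $X_C^*$ is not the analytic center of $\mathcal P_C^*$. We put

$$\mathcal E(\mathcal P)=\{X^*_C:\ C\text{ is exceptional}\}.$$

In LO every limit set is a single point and $\mathcal E(\mathcal P)$ is empty.

A face, restricted to its range, is itself a regular feasible set of smaller matrices. We therefore prescribe the face as a regular feasible set $\mathcal F\subset S^r$. We embed it by a map

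$$\iota(Y)=\operatorname{diag}(Y,I,0),$$

where the identity and zero blocks may have any order. Such a map preserves the analytic center.

THEOREM 1.3. *Let $\mathcal F\subset S^r$ be a regular feasible set with analytic center $Y^a$, and let $\Sigma\subseteq\mathcal F$. The following are equivalent:*

(i) *For some $\iota$ as above there is a regular feasible set $\mathcal P$ that has $\iota(\mathcal F)$ as a face and satisfies $\Lambda(\mathcal P,\iota(\mathcal F))=\iota(\Sigma)$.*

(ii) *The set $\Sigma$ is semialgebraic, it contains $Y^a$, and its closure lies in $\operatorname{ri}\mathcal F$.*

A limit set thus need not be convex, connected, or closed. It may consist, for instance, of the analytic center and a knotted curve. The order of the matrices in $\mathcal P$ depends on $\Sigma$.

The next theorem accounts for all faces at once.

THEOREM 1.4. *A set $T\subseteq\mathbb R^d$ is mapped onto $\mathcal E(\mathcal P)$ by an injective affine map, for some regular feasible set $\mathcal P$, if and only if $T$ is bounded and semialgebraic.*

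The last theorem concerns the recognition of feasible sets that have the analytic center property for all objectives.

THEOREM 1.5. *Given a system of polynomial equations of degree at most two with rational coefficients, one can compute in polynomial time rational data of a regular feasible set $\mathcal P$ with the following property. For every subfield $\mathbb K$ of $\mathbb R$, there is an exceptional objective with entries in $\mathbb K$ if and only if the system has a solution in $\mathbb K$.*

## 2. Examples.

The feasible set of the counterexample in [7] consists of the matrices

$$X=\begin{bmatrix}1-x_{22}&x_{12}&x_{13}&x_{14}\\ x_{12}&x_{22}&-\frac12x_{44}&-\frac12x_{33}\\ x_{13}&-\frac12x_{44}&x_{33}&0\\ x_{14}&-\frac12x_{33}&0&x_{44}\end{bmatrix}\succeq0.$$

Let $\mathcal F$ be the face $x_{33}=x_{44}=0$. If $\mathcal F$ is the optimal set, then the first two rows of a dual optimal $S$ vanish. Up to a constant, the objective is then $S\bullet X=c_3x_{33}+c_4x_{44}$, where $c_3,c_4\ge0$ are not both zero.

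If both are positive, Lemma 1.2 gives the limit $\operatorname{diag}(\frac12,\frac12,0,0)$. If $c_3=0$, the limit is $\operatorname{diag}(\frac25,\frac35,0,0)$ by [7, section 2]. The case $c_4=0$ gives the same point, as one sees by interchanging the indices 3 and 4. The limit set therefore has exactly two elements.

With $Z=\operatorname{diag}(x_{44},x_{33})$ and $R=-\frac12[1\ \ 1]$, the trailing $3\times3$ block of $X$ reads

$$\begin{bmatrix}x_{22}&RZ\\ ZR^T&(\operatorname{tr}Z)I-Z\end{bmatrix}. \tag{2}$$

Small positive definite diagonal matrices $Z$ are feasible, but the two diagonal directions of rank one are not. In section 3 we replace these two directions by an algebraic family.

**An example for the second order cone.** The limit can also move continuously with the objective. Consider the regular feasible set

$$\operatorname{diag}\left(\begin{bmatrix}1-x-y_1-y_2&z_1\\ z_1&y_1\end{bmatrix},\ \begin{bmatrix}x&z_2\\ z_2&y_2\end{bmatrix},\ z_1+z_2\right)\succeq0$$

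and its edge $y=z=0$, $0\le x\le1$. As before, the objectives with this optimal set are $c_1y_1+c_2y_2+c_3(z_1+z_2)$ with $c_1,c_2>0$ and $c_3\geq0$. For $c_3>0$ the limit is $x=\frac12$.

For $c_3=0$, substitute $y=\mu\hat y$ and $z=\sqrt\mu\,\hat z$. By Lemma A.1 in the appendix, the rescaled path converges to the minimizer of

$$c_1\hat y_1+c_2\hat y_2-\ln\big((1-x)\hat y_1-\hat z_1^2\big)-\ln\big(x\hat y_2-\hat z_2^2\big)-\ln(\hat z_1+\hat z_2).$$

Minimizing over $\hat y$ and then over $\hat z$ leaves, up to a constant,

$$-\ln\big(x(1-x)\big)-\tfrac12\ln\Big(\frac{1-x}{c_1}+\frac{x}{c_2}\Big).$$

The minimizer is determined by $c_1x(3-5x)=c_2(1-x)(5x-2)$. Hence the limit set is the open interval $\frac25<x<\frac35$.

## 3. A family of feasible sets.

Let $\mathcal F=\{Y\in\mathcal L: Y\succeq0\}$ be a regular feasible set, where $\mathcal L\subset S^r$ is its affine hull, and let $Y^a$ be its analytic center. Fix an integer $k\ge2$ and matrices $Q_1,\dots,Q_p\in S^k$ and $R_1,\dots,R_q\in\mathbb R^{r\times k}$. For $Z\in S^k$ define

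$$\Phi(Z)=(\operatorname{tr}Z)I-Z+\sum_{i=1}^pQ_iZQ_i,\qquad H(Z)=[R_1Z\ \cdots\ R_qZ],\qquad J(Z)=I_r\otimes\operatorname{vec}(Z)^T.$$

Note that $J(Z)J(Z)^T=\|Z\|^2I_r$. We put

$$M(Y,Z)=\begin{bmatrix}Y&J(Z)&H(Z)\\ J(Z)^T&I&0\\ H(Z)^T&0&I_q\otimes\Phi(Z)\end{bmatrix},\qquad X(Y,Z)=\begin{bmatrix}M(Y,Z)&0\\0&Z\end{bmatrix},$$

and

$$\mathcal P=\{X(Y,Z):\ Y\in\mathcal L,\ Z\in S^k,\ X(Y,Z)\succeq0\}. \tag{3}$$

The blocks $H$ and $\Phi$ generalize (2). The block $J$ makes $\mathcal P$ bounded and will control its other faces. The matrices have order $n=r+rk^2+qk+k$, and $X(Y,0)=\iota(Y)$.

For $v\in\mathbb R^k$ let

$$U(v)=\sum_{j=1}^q(R_jv)(R_jv)^T.$$

We call $v$ *blocked* if $v^TQ_iv=0$ for all $i$ and $U(v)\neq0$. Nonzero multiples of a blocked vector are blocked. We call $Z$ *admissible* if $Z\succeq0$ and $Z$ is not of the form $vv^T$ with $v$ blocked. In particular, the zero matrix and all positive definite matrices are admissible. With ${}^+$ denoting the pseudoinverse, we put

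$$K(Z)=\|Z\|^2I_r+K_1(Z),\qquad K_1(Z)=\sum_{j=1}^qR_jZ\,\Phi(Z)^+ZR_j^T.$$

For fixed $Z$ we have $K(tZ)\to0$ as $t\downarrow0$.

LEMMA 3.1. *The map $\Phi$ is self-adjoint and preserves positive semidefiniteness. We have $X(Y,Z)\succeq0$ if and only if $Z$ is admissible and $Y\succeq K(Z)$. The set $\mathcal P$ is regular.*

*Proof.* Self-adjointness is clear from the definition. Let $Z\succeq0$ be nonzero. Then $(\operatorname{tr}Z)I-Z$ is positive definite if $\operatorname{rank}Z\ge2$, and it is positive semidefinite with kernel $\mathbb Rv$ if $Z=vv^T$. Moreover, $v^T\Phi(vv^T)v=\sum_i(v^TQ_iv)^2$. Thus $\Phi(Z)\succeq0$, and $\Phi(Z)$ is singular exactly when $Z=vv^T$ with all $v^TQ_iv=0$. In that case its kernel is $\mathbb Rv$.

By the Schur complement criterion, for $Z\succeq0$ we have $M(Y,Z)\succeq0$ if and only if each $R_jZ$ vanishes on $\ker\Phi(Z)$ and $Y\succeq K(Z)$. By the previous paragraph, the kernel condition fails exactly when $Z=vv^T$ with $v$ blocked.

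Feasible pairs satisfy $Y\in\mathcal F$ and $\|Z\|^2I\preceq Y$, so $\mathcal P$ is bounded. Finally, $X(Y^a,tI)\succ0$ for small $t>0$. $\square$

Every objective can be written as $C\bullet X(Y,Z)=C_0\bullet Y+B\bullet Z+\text{const}$, with $B\in S^k$. If $C_0\bullet Y$ is constant on $\mathcal L$, we simply say that *the objective is $B\bullet Z$*. Every $B$ occurs in this way, with $C=\operatorname{diag}(0,B)$.

LEMMA 3.2. *The optimal set is $\iota(\mathcal F)$ if and only if the objective is $B\bullet Z$, where either $B\succ0$, or $B\succeq0$ and $\ker B$ is spanned by a blocked vector.*

*Proof.* An objective that is constant on $\iota(\mathcal F)$ is of the form $B\bullet Z$. If $Z$ is admissible, then $X(Y^a,tZ)$ is feasible for small $t>0$. The optimal set is therefore $\iota(\mathcal F)$ if and only if $B\bullet Z>0$ for every admissible $Z\neq0$.

Suppose that this holds. Taking all $Z\succ0$ gives $B\succeq0$. The orthogonal projector $\Pi$ onto $\ker B$ must then be zero or inadmissible, and these are the two stated cases. Conversely, in these cases every $Z\succeq0$ with $B\bullet Z=0$ is a multiple of $\Pi$, so it is zero or inadmissible. $\square$

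LEMMA 3.3. *Let $B\succeq0$, and suppose that the orthogonal projector $\Pi$ onto $\ker B$ is admissible. Then the objective $B\bullet Z$ is not exceptional.*

*Proof.* Let $\Pi'$ be the orthogonal projector onto $\ker\Phi(\Pi)$. We have $\Phi(\Pi')\succeq0$ and $\Phi(\Pi')\bullet\Pi=\Pi'\bullet\Phi(\Pi)=0$, so $\Phi(\Pi')$ vanishes on $\ker B$. For small $\eta>0$, the matrix $B'=B-\eta q\,\Phi(\Pi')$ is therefore positive semidefinite with the same kernel as $B$. Put

$$S=\operatorname{diag}(0,\,0,\,\eta\, I_q\otimes\Pi',\,B')\succeq0.$$

For all $(Y,Z)$ we have $S\bullet X(Y,Z)=\eta q\,\Pi'\bullet\Phi(Z)+B'\bullet Z=B\bullet Z$. Thus $(C-S)\bullet X$ is constant on the affine hull of $\mathcal P$, which means that $S$ is dual feasible.

Choose $t>0$ with $Y^a\succ K(t\Pi)$. Then $X=X(Y^a,t\Pi)$ is feasible and $S\bullet X=0$. Since the Schur complement $Y^a-K(t\Pi)$ is nonsingular,

$$\dim\ker X=q\dim\ker\Phi(\Pi)+\dim\ker\Pi=q\operatorname{rank}\Pi'+\operatorname{rank}B=\operatorname{rank}S.$$

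The pair is strictly complementary, and Lemma 1.2 applies. $\square$

It remains to find the limit when $\ker B$ is spanned by a blocked vector. Define

$$w=\frac{1+q(k-1)}2,\qquad\theta=\frac r{r+w}. \tag{4}$$

LEMMA 3.4. *Let $B\succeq0$, and let $\ker B$ be spanned by a blocked vector $v$. Then the central path for the objective $B\bullet Z$ converges to $\iota(Y^*)$, where $(Y^*,s^*)$ is the unique solution of*

$$\max\{\ln\det(Y-sU(v))+w\ln s:\ Y\in\mathcal L,\ s>0,\ Y\succ sU(v)\}. \tag{5}$$

The proof is given in the appendix. The essential point is that $B$ enters (5) only through its kernel, and that $w$ is the same for all blocked vectors. In particular, $w$ is not affected by singularities of the variety defined by the $Q_i$. We can therefore place the limit exactly.

COROLLARY 3.5. *In Lemma 3.4, suppose that $U(v)$ is a positive multiple of $\sigma-\theta Y^a$ for some $\sigma\in\mathcal L$. Then $Y^*=\sigma$.*

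*Proof.* Rescaling $v$ does not change $Y^*$, so assume $U(v)=\sigma-\theta Y^a$. The optimality condition for $Y^a$ states that $(Y^a)^{-1}\bullet Y=r$ for all $Y\in\mathcal L$.

At $(Y,s)=(\sigma,1)$ we have $Y-sU(v)=\theta Y^a\succ0$. The derivative of the objective of (5) along $\mathcal L$ therefore vanishes at this point. Its derivative with respect to $s$ is

$$w-\theta^{-1}(Y^a)^{-1}\bullet(\sigma-\theta Y^a)=w-\frac{r(1-\theta)}\theta=0.$$

By concavity, $(\sigma,1)$ solves (5). $\square$

## 4. Prescribing the limit points.

### 4.1. A single face.

We begin with the necessary conditions. The estimate in the next lemma is the usual argument for maximal complementarity of the limit [9], [6].

LEMMA 4.1. *Let $\mathcal P\subset S^n$ be any regular feasible set, and let $\mathcal G$ be a nonempty face with analytic center $X^a$. Then $\Lambda(\mathcal P,\mathcal G)$, $\mathcal E(\mathcal P)$, and the set of exceptional objectives are semialgebraic. Moreover, $X^a\in\Lambda(\mathcal P,\mathcal G)$, and $X\succeq X^a/n$ for every $X\in\Lambda(\mathcal P,\mathcal G)$.*

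*Proof.* The point $X_C(\mu)$ is characterized by primal and dual feasibility together with $XS=\mu I$. Hence the statement $X=X_C^*$ is a first-order formula over the reals. So are the statements that $\mathcal P_C^*=\mathcal G$ and that $X$ is the analytic center of $\mathcal P^*_C$. For the latter, note that at a given rank the product of the nonzero eigenvalues is, up to sign, a coefficient of the characteristic polynomial. The Tarski–Seidenberg theorem [3] now gives the first claim.

Let $C$ be the orthogonal projector onto $\ker X^a$. Then $\mathcal P_C^*=\mathcal G$, and $(X^a,C)$ is a strictly complementary pair. Thus $X_C^*=X^a$.

Finally, let $C$ be any objective with $\mathcal P_C^*=\mathcal G$. The optimality condition for (1) gives

$$X_C(\mu)^{-1}\bullet X^a=n+\frac{C\bullet(X^a-X_C(\mu))}\mu\le n.$$

Hence $X^a\preceq nX_C(\mu)$, and we let $\mu\downarrow0$. $\square$

For the converse we choose the matrices $Q_i$ and $R_j$ of section 3. Let $T\subseteq\mathcal F$ be a possibly empty set of the form

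$$T=\{\sigma\in S^r:\ f_1(\sigma,\xi)=\dots=f_l(\sigma,\xi)=0\text{ for some }\xi\in\mathbb R^N\}, \tag{6}$$

where the polynomials $f_i$ have degree at most two. Assume that there is a $\delta>0$ such that $\sigma\succeq\delta Y^a$ for all $\sigma\in T$.

Fix $q\ge r$, let $k=1+\frac12r(r+1)+N+rq$, and write the vectors of $\mathbb R^k$ as

$$v=(v_0,V,\xi,L)\in\mathbb R\times S^r\times\mathbb R^N\times\mathbb R^{r\times q}.$$

By adding unused variables to $\xi$ we may assume that the number $\theta$ in (4) satisfies $\theta<\delta$. Let $R_jv$ be the $j$th column of $L$, so that $U(v)=LL^T$. As the quadratic forms $v^TQ_iv$ we take

$$v_0^2\,f_j(V/v_0,\ \xi/v_0)\quad(j=1,\dots,l)\qquad\text{and the entries of}\qquad LL^T-v_0V+\theta v_0^2Y^a. \tag{7}$$

LEMMA 4.2. *For these data, the feasible set* (3) *satisfies $\Lambda(\mathcal P,\iota(\mathcal F))=\iota(T\cup\{Y^a\})$.*

*Proof.* We go through the objectives listed in Lemma 3.2. Those with $B\succ0$ have the limit $\iota(Y^a)$, by Lemma 3.3.

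Suppose that $\ker B$ is spanned by a blocked vector $v$. Then $LL^T\ne0$, and the last equations in (7) force $v_0\neq0$. The first equations show that $\sigma=V/v_0$ lies in $T$, and the last ones give $U(v)=v_0^2(\sigma-\theta Y^a)$. By Corollary 3.5, the limit is $\iota(\sigma)$.

Conversely, let $\sigma\in T$ and choose $\xi$ as in (6). Since $\sigma-\theta Y^a\succ0$, this matrix equals $LL^T$ for some $L\in\mathbb R^{r\times q}$. The vector $v=(1,\sigma,\xi,L)$ is blocked, and

$$B=(v^Tv)I-vv^T \tag{8}$$

gives the limit $\iota(\sigma)$. $\square$

*Proof of Theorem 1.3.* Lemma 4.1 shows that (i) implies (ii).

Assume (ii). The closure of $\Sigma$ is a compact set of positive definite matrices, so a suitable $\delta$ exists. It is standard that every semialgebraic set has the form (6). Indeed, write it as a finite union of pieces defined by equations and strict inequalities, and replace each inequality $f>0$ by $\zeta^2f=1$ with a new variable $\zeta$. Combine the equations of each piece by a sum of squares, and combine the pieces by a product. Then lower the degree by introducing new variables for products.

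Lemma 4.2 with $T=\Sigma$ now gives (i). $\square$

### 4.2. All faces.

For suitable $\mathcal F$, the construction has no exceptional objectives besides the intended ones.

LEMMA 4.3. *Suppose that the difference of any two distinct matrices in $\mathcal L$ is nonsingular. Then every exceptional objective for the feasible set* (3) *is $B\bullet Z$, where $B\succeq0$ and $\ker B$ is spanned by a blocked vector. For the data of Lemma 4.2 we consequently have*

$$\mathcal E(\mathcal P)=\iota(T\setminus\{Y^a\}).$$

*Proof.* An exceptional objective has two distinct optimal solutions. Write them as $X(Y\pm\Delta Y,\,Z\pm\Delta Z)$. Their midpoint $X(Y,Z)$ is also optimal.

We claim that $Y\succ K(Z)$. Otherwise the Schur complement $Y-K(Z)$ has a null vector $a\ne0$, which extends to a null vector $(a,b,c)$ of $M(Y,Z)$. Since $M(Y,Z)$ is the average of the positive semidefinite matrices $M(Y\pm\Delta Y,Z\pm\Delta Z)$, this is a null vector of both, and hence of their difference. The first two block rows give

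$$\Delta Y a+J(\Delta Z)b+H(\Delta Z)c=0,\qquad a\otimes\operatorname{vec}(\Delta Z)=0.$$

The second equation yields $\Delta Z=0$. The first then yields $\Delta Ya=0$, so $\Delta Y=0$ by the assumption on $\mathcal L$. This contradiction proves the claim.

By the claim and Lemma 3.1, we can move $Y$ a little in every direction of $\mathcal L$ while keeping $Z$ fixed. Optimality thus implies that the objective is $B\bullet Z$ for some $B$.

Next let $Z_1\succ0$. For admissible $Z'$, the matrix $K_1(Z')$ is the least $A$ for which

$$\begin{bmatrix}A&H(Z')\\ H(Z')^T&I_q\otimes\Phi(Z')\end{bmatrix}\succeq0.$$

This block matrix is linear in $(A,Z')$, so $K_1(Z+tZ_1)\preceq K_1(Z)+tK_1(Z_1)$ for $t>0$. It follows that $Y\succ K(Z+tZ_1)$ for small $t>0$. Thus $X(Y,Z+tZ_1)$ is feasible, and optimality gives $B\bullet Z_1\ge0$. Hence $B\succeq0$.

By Lemma 3.3, the projector onto $\ker B$ is not admissible, so $\ker B$ is spanned by a blocked vector. The last assertion follows from Lemmas 3.2 and 4.2. $\square$

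*Proof of Theorem 1.4.* The set $\mathcal E(\mathcal P)$ is bounded, and it is semialgebraic by Lemma 4.1. Both properties pass to its preimage under an injective affine map.

Conversely, let $T\subset\mathbb R^d$ be bounded and semialgebraic, with $d\geq1$. After a translation and a scaling we may assume that $0<\|x\|\le\frac12$ on $T$. Let $r=2^d$, and consider the usual Clifford matrices

$$\gamma_i=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(i-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_{2^{d-i}}\qquad(i=1,\dots,d).$$

They are symmetric and traceless, they anticommute, and $\gamma_i^2=I$. Hence $\sum_ix_i\gamma_i$ has the eigenvalues $\pm\|x\|$, with equal multiplicities.

Let $\mathcal L$ be the image of the injective affine map $x\mapsto I+\sum_ix_i\gamma_i$. It satisfies the assumption of Lemma 4.3. The set $\mathcal F$ is the image of the unit ball, and $Y^a=I$. The image of $T$ is semialgebraic, does not contain $I$, and satisfies $\sigma\succeq\frac12I$. Lemma 4.3, applied to this image, completes the proof. $\square$

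*Proof of Theorem 1.5.* Take $r=2$, $q=8$, and $\mathcal L=\{\operatorname{diag}(1-x,x):x\in\mathbb R\}$. Then $Y^a=\frac12I$, and Lemma 4.3 applies. In (6) take the given equations in $\xi$, together with the equations

$$\sigma=\sigma_0:=\operatorname{diag}(\tfrac25,\tfrac35).$$

We may use $\delta=\frac45$, and $\theta<\delta$ holds without extra variables. The affine map $X(Y,Z)$ has rational coefficients and polynomial size. Gaussian elimination converts its image into equations $A_i\bullet X=b_i$ in polynomial time.

Let $C$ be an exceptional objective with entries in $\mathbb K$. The associated matrix $B$ has entries in $\mathbb K$, and by Lemma 4.3 its kernel is spanned by a blocked vector $v$. We can choose $v\in\mathbb K^k$. As in Lemma 4.2 we have $v_0\neq0$, and $\xi/v_0$ solves the system in $\mathbb K$.

Conversely, let $\xi\in\mathbb K^N$ be a solution. The matrix $\sigma_0-\theta Y^a$ is diagonal with positive rational entries, and each entry is a sum of four rational squares. It therefore equals $LL^T$ for some $L\in\mathbb Q^{2\times8}$. Take $v=(1,\sigma_0,\xi,L)$ and $B$ as in (8). The objective $C=\operatorname{diag}(0,B)$ has entries in $\mathbb K$ and optimal set $\iota(\mathcal F)$, and its limit is $\iota(\sigma_0)\ne\iota(Y^a)$. $\square$

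Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals. It contains NP, and real solvability of quadratic systems is complete for it (see, e.g., [16]). Hilbert's tenth problem over $\mathbb Q$ is to decide whether a polynomial with rational coefficients has a rational zero.

COROLLARY 4.4. *Consider regular feasible sets given by rational data.*

(a) *Deciding whether there is an exceptional objective is $\exists\mathbb R$-hard, and in particular NP-hard.*

(b) *Deciding whether there is a rational exceptional objective is equivalent, under computable reductions, to Hilbert's tenth problem over $\mathbb Q$.*

(c) *There is such a feasible set on which the central path converges to the analytic center of the optimal set for every rational objective, but not for every real objective.*

*Proof.* Part (a) is Theorem 1.5 with $\mathbb K=\mathbb R$. For (c), apply the theorem to the equation $\xi^2=2$.

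For one direction of (b), convert a polynomial equation into a quadratic system by introducing variables for products, and take $\mathbb K=\mathbb Q$. For the other, apply effective quantifier elimination to the formula in Lemma 4.1. This describes the exceptional objectives as a finite union of sets defined by equations and strict inequalities with rational coefficients. A rational number $f$ is positive if and only if $f\cdot(\zeta_1^2+\dots+\zeta_4^2)=1$ has a rational solution. Sums of squares and products then combine all conditions into one equation. $\square$

## 5. Conclusions and future work.

We have studied the end points of all primal central paths on a bounded, strictly feasible set, and obtained two kinds of results:

- The limit set of a face is restricted only by the three conditions of Theorem 1.3. A description of the limit, as sought in [7], must therefore use more about the objective than the face that it exposes.
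- The feasible sets on which every central path ends at an analytic center cannot be recognized in polynomial time, unless $\mathrm P=\exists\mathbb R$.

Our construction uses a large semidefinite block and leaves some questions open:

- Which limit sets occur in second order cone optimization? By section 2, they need not be finite or closed.
- How many connected components can a limit set have for matrices of a given order $n$?
- Does the problem in Corollary 4.4(a) belong to $\exists\mathbb R$?

## Appendix. The limit for a blocked vector.

In this appendix we prove Lemma 3.4. We use an elementary stability property of convex minimization.

LEMMA A.1. *Let $X_\epsilon$, $\epsilon\ge0$, be affine maps from a finite-dimensional affine space to $S^n$. Assume that $X_0$ is injective and that the coefficients of $X_\epsilon$ converge to those of $X_0$ as $\epsilon\downarrow0$. For an affine function $c$, put*

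$$f_\epsilon(x)=c(x)-\ln\det X_\epsilon(x)$$

*if $X_\epsilon(x)\succ0$, and $f_\epsilon(x)=+\infty$ otherwise. If each $f_\epsilon$, including $f_0$, attains a finite minimum at a point $x_\epsilon$, then $x_\epsilon\to x_0$ as $\epsilon\downarrow0$.*

*Proof.* The function $f_0$ is strictly convex on its open domain. Take any closed ball around $x_0$ inside this domain. On its boundary, $f_0$ exceeds $f_0(x_0)$ by a positive margin. Since $f_\epsilon\to f_0$ uniformly on the ball, we have $f_\epsilon>f_\epsilon(x_0)$ on the boundary for small $\epsilon$. By convexity the same holds outside the ball, so $x_\epsilon$ lies inside it. $\square$

*Proof of Lemma 3.4.* Write $U=U(v)$. Since $U\succeq0$ is nonzero and $\mathcal F$ is regular, the domain of (5) is nonempty and bounded. The objective is strictly concave and tends to $-\infty$ at the relative boundary. Hence (5) has a unique solution. Scaling $v$ changes only $s^*$, so we take $\|v\|=1$.

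For an orthogonal matrix $O$, replace $Z,Q_i,B,R_j,v$ by $OZO^T,OQ_iO^T,OBO^T,R_jO^T,Ov$. This changes $X(Y,Z)$ by a fixed orthogonal congruence and leaves $Y$ and $U$ unchanged. We may therefore assume that $v=e_1$. Then

$$B=\begin{bmatrix}0&0\\0&\bar B\end{bmatrix}\ \text{ with }\bar B\succ0,\qquad Q_i=\begin{bmatrix}0&g_i^T\\ g_i&\bar Q_i\end{bmatrix}.$$

Let $G=\sum_ig_ig_i^T$. Put $\mu=\epsilon^4$, and introduce new variables $\tau\in\mathbb R$, $z\in\mathbb R^{k-1}$, $W\in S^{k-1}$ by

$$Z=\begin{bmatrix}\epsilon^2\tau&\epsilon^3z^T\\ \epsilon^3z&\epsilon^4W\end{bmatrix}=\Gamma_1\hat Z\,\Gamma_1,\qquad \hat Z=\begin{bmatrix}\tau&z^T\\ z&W\end{bmatrix},\qquad\Gamma_1=\operatorname{diag}(\epsilon,\epsilon^2I).$$

Then $B\bullet Z/\mu=\bar B\bullet W$. With $\varphi=(I+G)\bullet W$, block multiplication gives

$$\Phi(Z)=\begin{bmatrix}\epsilon^4\varphi&\epsilon^3z^T(G-I)+O(\epsilon^4)\\ \epsilon^3(G-I)z+O(\epsilon^4)&\epsilon^2\tau(I+G)+O(\epsilon^3)\end{bmatrix}.$$

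Here and below, the $O$-terms are linear in $(\tau,z,W)$, with coefficients of the indicated order. For $\Gamma_2=\operatorname{diag}(\epsilon^2,\epsilon I)$ we obtain

$$\Gamma_2^{-1}\Phi(Z)\Gamma_2^{-1}=\Psi+O(\epsilon),\qquad\Psi=\begin{bmatrix}\varphi&z^T(G-I)\\ (G-I)z&\tau(I+G)\end{bmatrix},$$

and also

$$R_jZ\,\Gamma_2^{-1}=\tau(R_je_1)e_1^T+O(\epsilon),\qquad J(Z)=O(\epsilon^2).$$

Multiply $X(Y,Z)$ on both sides by $\operatorname{diag}(I,\,I,\,I_q\otimes\Gamma_2^{-1},\,\Gamma_1^{-1})$, and call the result $X_\epsilon(Y,\tau,z,W)$. This changes $\ln\det$ only by a constant depending on $\epsilon$. In the new variables, the central point therefore minimizes

$$f_\epsilon=\bar B\bullet W-\ln\det X_\epsilon.$$

By the formulas above, $X_\epsilon$ converges coefficientwise to an affine map $X_0$. This map is injective, because it has $Y$ and $\hat Z$ as diagonal blocks. Taking a Schur complement, we find

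$$f_0=\bar B\bullet W-\ln\det\hat Z-q\ln\det\Psi-\ln\det\big(Y-\tau^2(\Psi^{-1})_{11}U\big),$$

on the domain where the three matrices are positive definite.

We now exhibit a minimizer of $f_0$. The function is convex and invariant under $z\mapsto-z$, so it suffices to minimize over $z=0$. There the domain is given by $\tau>0$, $W\succ0$, and $Y\succ(\tau^2/\varphi)U$. By (4), the total coefficient of $\ln\tau$ in the terms $-\ln\det\hat Z-q\ln\det\Psi$ is $-2w$. Replacing the variable $\tau$ by $s=\tau^2/\varphi$ gives

$$f_0=\Big[\bar B\bullet W-\ln\det W-(q+w)\ln\big((I+G)\bullet W\big)\Big]-\Big[\ln\det(Y-sU)+w\ln s\Big]+\text{const}.$$

The variables $W$ and $(Y,s)$ are now independent. Since $\bar B\succ0$, the first bracket tends to $+\infty$ as $W$ becomes unbounded or approaches a singular matrix, so it attains its minimum. The second bracket is the objective of (5).

Thus $f_0$ has a minimizer whose $Y$-component is $Y^*$. By Lemma A.1, the rescaled central path converges to this minimizer. Hence $Y(\mu)\to Y^*$ and $Z(\mu)=\Gamma_1\hat Z(\mu)\Gamma_1\to0$, so the central path converges to $\iota(Y^*)$. $\square$
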